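\documentclass[12pt]{article}
\usepackage{times,fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Exact equilibria of quantum races, with and without restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a quantum race, $n$ identical quantum computers work on the same problem and the first to succeed is paid. For races in which each player measures once, Lee, Ray and Santha found an approximate Nash equilibrium. When the task is Grover search over $N$ items, they bounded its probability of a collision, where several players win together, by $O(n/\sqrt N)$.

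We study exact equilibria, and also allow players to restart as often as they like. For Grover search with $n\le N$, every correlated equilibrium has collision probability $O(\sqrt{n/N})$, with or without restarts, and every symmetric Nash equilibrium attains this order. When ties are split equally, the one-shot race has a unique symmetric Nash equilibrium. With restarts and $n\ge3$, all symmetric equilibria give the same distribution of success times. Finally, we determine each player's payoff in every Nash equilibrium of the one-shot race, up to four times the mesh of the success probabilities. This shows that the strategy of Lee, Ray and Santha is nearly optimal for any number of players, answering one of their questions. The collision bound extends to networks with delay. For the race to mine a single Bitcoin block, it confirms Sattath's conjecture that peaceful quantum miners rarely fork in any equilibrium.
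\end{abstract}

\section{Introduction}
In a \emph{quantum race}, several quantum computers attack one problem and only the first to finish is rewarded. Suppose that Alice and Bob both look for a marked item using Grover's algorithm \cite{Gro96}. The longer Alice waits to measure, the better her chance of seeing the item, but the more likely it is that Bob has found it already. Lee, Ray and Santha \cite{LRS19} turned this dilemma into a game in which every player has one attempt. They found a strategy that forms an approximate Nash equilibrium, and showed that players who follow it rarely win at the same moment. Such collisions matter in Bitcoin mining, where they fork the blockchain.

If Alice measures and fails, however, she will start again. Nothing obliges her and Bob to adopt the particular strategy that was analyzed, either. This leaves two questions.
\begin{question}\label{q:exact}
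What do the exact equilibria of a quantum race look like, with and without restarts?
\end{question}
\begin{question}\label{q:collision}
How likely is a collision in the worst equilibrium?
\end{question}

\subsection{The model and results}
There are $n\ge2$ players. A run of $t$ steps succeeds with probability $p_t$, where $0<p_1<\cdots<p_K\le1$. In the \emph{one-shot race} each player chooses the length of a single run. In the \emph{race with restarts} she chooses an infinite sequence of runs. The first player to succeed receives $1$. The \emph{standard} rule splits this prize equally on a tie, and the \emph{stingy} rule withholds it. Let $\Delta$ be the largest gap in the sequence $0,p_1,\ldots,p_K,1$. A race is $\ell$-dense in the sense of \cite{LRS19} exactly when $\Delta\le\ell/K$. In the \emph{Grover race}, $p_t$ is the success probability of $t$ Grover iterations on $N$ items. For this race we always assume $N\ge16$ and $n\le N$.

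The main results of \cite{LRS19} concern $\ell$-dense one-shot races with $K\ge4\mathrm{e}n\ell$. The symmetric equilibrium of the stingy race, which we call the \emph{LRS strategy}, is an $8\mathrm{e}\ell/K$-approximate equilibrium under the standard rule. Its collision probability is at most $8\mathrm{e}n\ell/K$, which is $O(n/\sqrt N)$ in the Grover race. For two players, its payoff is within $O(\sqrt{\ell/K})$ of that of the best symmetric equilibrium. We strengthen each of these three statements.

\paragraph{Collision probability}
We allow a delay of $\delta\ge0$ steps, so that any success within $\delta$ steps of the first one counts as a collision. The setting of \cite{LRS19} is $\delta=0$.
\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{intro:collision}
With or without restarts, and however the prize is divided on a collision, every correlated equilibrium has collision probability at most $(2\delta+1)n\Delta$. In the Grover race it is at most $8(2\delta+1)\sqrt{n/N}$, and in every symmetric Nash equilibrium it is $\Theta(\min\{1,(\delta+1)\sqrt{n/N}\})$.
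\end{theorem}
The proof is a quantitative form of the undercutting argument that rules out atoms in games of timing (see, e.g., \cite{AH19}). A player can move her whole schedule earlier while giving up work only at its beginning. Measuring this loss in amplitude is what replaces $n$ by $\sqrt n$.

\paragraph{Symmetric equilibria}
Next we treat the standard rule directly, without passing through the stingy race.
\begin{theorem}[Informal, see Theorems~\ref{thm:unique} and~\ref{thm:small}]
Under the standard rule, the one-shot race has exactly one symmetric Nash equilibrium. The race with restarts has a symmetric equilibrium, and for $n\ge3$ its distribution of success times is unique. In the Grover race with restarts, a symmetric $\epsilon/n$-approximate equilibrium is given by a convex program whose size is polynomial in $1/\epsilon$ and $\log n$, independently of $N$.
\end{theorem}
The reason is that the regret of a symmetric profile is convex. Convexity of symmetric regret has also been used recently for discrete Tullock contests \cite{Tul26}. Restarts were posed as an open problem in \cite{LRS19}. The closest later work we know of is by Manson and Sanders \cite{MS26}. They compute equilibria numerically for two miners with a bounded number of measurements, in a model where a miner may also measure in response to a rival's block.

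\paragraph{General Nash equilibria}
Let $v_n$ be the positive solution of
\begin{equation}\label{eq:v}
nv+v^{n/(n-1)}=1 \enspace .
\end{equation}
Thus $v_2=\sqrt2-1$, and $\frac1{n+1}<v_n<\frac1n$.
\begin{theorem}[Informal, see Theorems~\ref{thm:payoff} and~\ref{thm:shape}]\label{intro:payoff}
In every Nash equilibrium of the one-shot race, standard or stingy, each player's payoff is within $4\Delta$ of $v_n$. The distribution function of her strategy is within $O(n^3\Delta)$ of that of the LRS strategy.
\end{theorem}
We deduce that no Nash equilibrium pays anyone more than $5\ell/K$ above the LRS strategy. This improves the error $O(\sqrt{\ell/K})$, removes the symmetry assumption, and settles the multiplayer case left open in \cite{LRS19}.

The constant $v_n$ is not new. In continuous time the one-shot race is a \emph{silent duel}, whose equilibrium was found by Sakaguchi \cite{Sak78} and shown to be unique by Henig and O'Neill \cite{HO92}. Its payoff is $v_n$; see also \cite{PS06,AH19}. Theorem~\ref{intro:payoff} is a quantitative counterpart for discrete time, where ties occur and equilibria need not be symmetric.

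With restarts we control general equilibria when there are many players.
\begin{theorem}[Informal, see Theorem~\ref{thm:many}]
In every Nash equilibrium of the standard Grover race with restarts and $n\ge3$, each payoff is $1/n+O(1/n^2)$. The distribution function of the winning time is within $O(n^{-1/3})$ of the one in a symmetric equilibrium.
\end{theorem}

\subsection{Application to Bitcoin}
Sattath \cite{Sat18} calls a quantum miner \emph{peaceful} if she discards her state on hearing of a new block. He conjectured, as part of an informal open problem, that all equilibria among peaceful miners have a vanishing rate of stale blocks as the propagation delay goes to zero. He describes the result of \cite{LRS19} as a weak variant of this conjecture, as it concerns one approximate equilibrium of a game without restarts.

The Grover race with restarts and delay $\delta$ models peaceful miners competing for one block. Corollary~\ref{cor:time} proves the conjecture in this model. In every equilibrium, and uniformly in $n$, the expected number of stale blocks tends to zero once $\delta+1$ steps take a vanishing fraction of the mean block time. We do not model strategies that span several blocks, such as withholding.

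For a numerical comparison, take $\delta=0$ and the value $N\approx3\cdot10^{22}$ used in \cite{LRS19}. Their collision bound is about $3n\cdot10^{-10}$. Our answer to Question~\ref{q:collision} is at most $5\sqrt n\cdot10^{-11}$.

\section{Preliminaries}
We write $[K]=\{1,\ldots,K\}$, set $p_0=0$, and let
\[
\lambda=\max_{t\in[K]}\left(\sqrt{p_t}-\sqrt{p_{t-1}}\right) \enspace .
\]
All constants in asymptotic notation are absolute.

\begin{definition}[race]
A \emph{schedule} is a sequence $(d_1,d_2,\ldots)$ with entries in $[K]$. Its $j$th run ends at time $t_j=d_1+\cdots+d_j$ and succeeds with probability $p_{d_j}$. Given the schedules, all runs of all players are independent. The pure strategies are the schedules with one entry in the \emph{one-shot race}, the infinite schedules in the \emph{race with restarts}, and the schedules with sum $H$ in the auxiliary \emph{race with deadline $H$}.
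\end{definition}
Until the race is over a player sees only her own failures, so she loses nothing by fixing her schedule in advance. Let $T_i$ be the time of the first success of player $i$, or $\infty$ if there is none. Let $W=\min_iT_i$ be the \emph{winning time}, and let $M_i=\min_{k\ne i}T_k$. Run $j$ is a player's first success with probability $\rho_jp_{d_j}$, where $\rho_j=\prod_{k<j}(1-p_{d_k})$. As $p_d\le\lambda^2d^2$, every strategy satisfies
\begin{equation}\label{eq:speed}
\Pr[T_i\le t]\le\lambda^2t^2 \enspace .
\end{equation}

\begin{definition}[payoff rule]
Fix an integer $\delta\ge0$. Player $i$ is a \emph{contender} if $T_i$ is finite and $T_i\le W+\delta$. A \emph{rule with delay $\delta$} maps $(T_1,\ldots,T_n)$ to nonnegative payoffs with sum at most $1$, such that only contenders are paid and a sole contender is paid $1$. If there are $C$ contenders, the number of \emph{stale} successes is $Z=\max\{C-1,0\}$. A \emph{collision} is the event $Z\ge1$.
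\end{definition}
The standard and stingy rules have delay $0$. A distribution on profiles of schedules is an \emph{$\epsilon$-correlated equilibrium} if no player gains more than $\epsilon$ by applying a measurable map to her own schedule. If the schedules are independent, it is an \emph{$\epsilon$-approximate Nash equilibrium}. We omit $\epsilon$ when it is $0$.

We will twice \emph{shorten} a schedule, replacing $d_j$ by $d_j-r_j$ with $0\le r_j\le d_j$ and dropping empty runs. Earlier runs can only become less likely to succeed, so run $j$ is then the first success with probability at least $\rho_jp_{d_j-r_j}$. Moreover, for any $w\in[0,1]$,
\begin{equation}\label{eq:shorten}
\sqrt{w\rho_jp_{d_j}}\le\sqrt{w\rho_jp_{d_j-r_j}}+\lambda r_j \enspace .
\end{equation}

\begin{definition}[Grover race \cite{LRS19}]
Let $N\ge16$, $2\le n\le N$ and $\theta=\arcsin(1/\sqrt N)$. The Grover race has $K=\lceil\frac\pi4\sqrt N-\frac32\rceil$ and $p_t=\sin^2((2t+1)\theta)$ for $t\in[K]$. We write $\tau=\sqrt{N/n}$.
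\end{definition}

\begin{claim}\label{clm:grover}
In the Grover race $\lambda\le3/\sqrt N$, and there is an $m\in[K]$ with $m\le\frac32\tau$ and $np_m\ge\frac32$.
\end{claim}
\begin{proof}
We have $1/\sqrt N\le\theta\le\tan\theta=1/\sqrt{N-1}$ and $2K<\frac\pi2\sqrt N-1\le\frac\pi2\sqrt{N-1}$, so $2K\theta<\pi/2$. Now $\sqrt{p_1}\le3\sin\theta$, and $\sqrt{p_t}-\sqrt{p_{t-1}}=2\cos(2t\theta)\sin\theta$ for $t\ge2$. This gives the bound on $\lambda$.

The angle $(2K+1)\theta$ is within $2/\sqrt N$ of $\pi/2$, so $p_K\ge1-4/N\ge3/4$. Hence there is a least $m$ with $np_m\ge3/2$. If $m=1$ we are done. Otherwise $\frac2\pi(2m-1)/\sqrt N\le\sqrt{p_{m-1}}<\sqrt{3/(2n)}$, which gives $m\le\tau+\frac12\le\frac32\tau$.
\end{proof}

\section{Collision probability}
Throughout this section we fix an arbitrary rule with delay $\delta$.

\subsection{Upper bound}
\begin{theorem}\label{thm:upper}
Let $y=(2\delta+1)\lambda\sqrt n$. In every $\epsilon$-correlated equilibrium of the one-shot race or the race with restarts,
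\[
\E[Z]\le n\epsilon+\min\left\{(2\delta+1)n\Delta,\ 2y\sqrt{1+n\epsilon}+y^2\right\} \enspace .
\]
In particular, every correlated equilibrium of the Grover race has collision probability at most $8(2\delta+1)\sqrt{n/N}$.
\end{theorem}
\begin{proof}
We add an index $i$ to quantities that describe the schedule of player $i$. Let $w_{ij}$ be the indicator of $t_{ij}\le M_i+\delta$. Given the schedules, $M_i$ is independent of the runs of player $i$, so
\[
\E[C]=\E\sum_{i,j}w_{ij}\rho_{ij}p_{d_{ij}} \enspace .
\]
Let player $i$ deviate by deleting the first $2\delta+1$ steps of her schedule. This shortens run $j$ by some $r_{ij}$, with $\sum_jr_{ij}\le2\delta+1$. If nothing remains of a one-shot schedule, she plays arbitrarily. A run that survives now ends at time $t_{ij}-2\delta-1$. If $w_{ij}=1$, this is less than $M_i-\delta$, so a first success in that run makes her the sole contender. The payoffs of the $n$ unilateral deviations therefore sum to at least
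\[
B=\E\sum_{i,j}w_{ij}\rho_{ij}p_{d_{ij}-r_{ij}} \enspace .
\]
The equilibrium payoffs sum to at most $\Pr[W<\infty]$. Thus $B\le\Pr[W<\infty]+n\epsilon$, and
\[
\E[Z]=\E[C]-\Pr[W<\infty]\le\E[C]-B+n\epsilon \enspace .
\]
Since $p_d-p_{d-r}\le r\Delta$, we have $\E[C]-B\le(2\delta+1)n\Delta$. For the other bound, \eqref{eq:shorten} and the triangle inequality in $L^2$ give
\[
\sqrt{\E[C]}\le\sqrt B+\lambda\Big(\E\sum_{i,j}r_{ij}^2\Big)^{1/2}\le\sqrt B+y \enspace .
\]
Hence $\E[C]-B\le2y\sqrt{1+n\epsilon}+y^2$.

For $\epsilon=0$ the collision probability is thus at most $\min\{1,2y+y^2\}\le(1+\sqrt2)y$. The last statement follows from Claim~\ref{clm:grover}.
\end{proof}

\subsection{Length of the race}
We next show that an equilibrium cannot be slow. This fact will be used in each of our remaining results about the Grover race.

\begin{lemma}\label{lem:tail}
In a correlated equilibrium of the race with restarts, for all $m\in[K]$ and all integers $s\ge0$,
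\[
np_m\Pr[W>s+m+2\delta]\le\Pr[W>s] \enspace .
\]
The same holds in the one-shot race if $s=0$, and in the race with deadline $H$ if $\delta=0$ and $s+m\le H$.
\end{lemma}
\begin{proof}
Let $\pi_i$ be the realized payoff of player $i$. She can deviate by following her schedule until time $s+\delta$, ending there any run in progress, and then making a run of length $m$. After that she continues in any legal way. Couple the two plays so that the original runs ending by time $s+\delta$ have the same outcomes, and the new runs use fresh randomness.

If $T_i\le s+\delta$, her payoff is unchanged. If $W>s+m+2\delta$, she becomes the sole contender with conditional probability at least $p_m$. As the deviation is not profitable,
\[
p_m\Pr[W>s+m+2\delta]\le\E\left[\pi_i\mathbf 1_{T_i>s+\delta}\right] \enspace .
\]
A player with $T_i>s+\delta$ is paid only if $W>s$. Summing over $i$ finishes the proof.
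\end{proof}

\begin{corollary}\label{cor:time}
In every correlated equilibrium of the Grover race with restarts, $\tau/8\le\E[W]\le\frac92\tau+6\delta$. If $\delta+1\le\E[W]/12$, then $\E[Z]=O((\delta+1)/\E[W])$.
\end{corollary}
\begin{proof}
By \eqref{eq:speed} we have $\Pr[W\le\tau/6]\le1/4$, which gives the lower bound. With $m$ from Claim~\ref{clm:grover}, Lemma~\ref{lem:tail} gives $\Pr[W>k(m+2\delta)]\le(2/3)^k$, so $\E[W]\le3(m+2\delta)$. If $\delta+1\le\E[W]/12$, it follows that $\E[W]\le9\tau$. Then $y\le54(\delta+1)/\E[W]=O(1)$ in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
Every symmetric Nash equilibrium of the Grover race, one-shot or with restarts, has collision probability at least $\frac1{200}\min\{1,(\delta+1)\sqrt{n/N}\}$.
\end{theorem}
\begin{proof}
Divide time into intervals of $\delta+1$ steps, and let $q_b$ be the probability that $W$ lies in the $b$th interval. Condition on there being no success before this interval. The players then succeed in it independently, each with the same probability $h$. By concavity in $k$, we have $1-(1-h)^k\ge\frac kn(1-(1-h)^n)$ for $k\le n$. Split the players into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Both groups have a success in the interval with conditional probability at least $\frac29(1-(1-h)^n)^2$. Removing the conditioning, the probability that $W$ lies in the interval and there is a collision is at least $\frac29q_b^2$.

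Take $m$ from Claim~\ref{clm:grover}, and let $J=\lceil\frac{m+2\delta}{\delta+1}\rceil\le\frac92\max\{1,\frac\tau{\delta+1}\}$. Lemma~\ref{lem:tail} with $s=0$ gives $q_1+\cdots+q_J\ge1/3$. By Cauchy--Schwarz, the collision probability is at least $2/(81J)$.
\end{proof}

\section{Symmetric equilibria}\label{sec:symmetric}
In this section we use the standard rule. Payoffs depend on a mixed strategy only through its \emph{law}, the distribution of its success time $T$. In each of our three races, the set $\mathcal L$ of laws is convex and compact in $\ell^1$. For the finite games this is clear. With restarts, the mixed strategies form a weakly compact set on which each $\Pr[T=t]$ is continuous, and all of them satisfy $\Pr[T>t]\le(1-p_1)^{\lfloor t/K\rfloor}$.

Splitting ties equally gives the same expected payoffs as subtracting an independent uniform $\xi\in(0,1)$ from each success time. For a law $f$ and real $x\ge0$, let $S_f(x)=\Pr[T-\xi>x]$ and $F_f=1-S_f$. The function $S_f$ equals $\Pr[T>t]$ at each integer $t$ and is linear in between. The payoff of law $g$ against $n-1$ players with law $f$ is
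\[
U(g,f)=\int_0^\infty S_f^{n-1}\,dF_g,\qquad\text{and in particular}\qquad U(f,f)=\frac{1-S_f(\infty)^n}n \enspace .
\]

\subsection{Uniqueness}
\begin{theorem}\label{thm:unique}
Under the standard rule, each of the three races has a symmetric Nash equilibrium, and all its symmetric equilibria have the same payoff. If $n\ge3$, they all have the same law. The one-shot race has exactly one symmetric Nash equilibrium for every $n\ge2$.
\end{theorem}
\begin{proof}
A correspondence with closed graph and nonempty convex values from a compact convex subset of a normed space to itself has a fixed point \cite{Gli52}. As $U$ is continuous, and linear in $g$, this applies to $f\mapsto\arg\max_{g\in\mathcal L}U(g,f)$ and gives existence.

The gain from deviating to $g$ is
\begin{equation}\label{eq:regret}
\Phi(g,f)=\int_0^\infty S_f^{n-1}\,dF_g+\frac{S_f(\infty)^n}n-\frac1n \enspace .
\end{equation}
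Each term is convex in $f$. Let $f$ and $f'$ be laws of symmetric equilibria, and let $h=(f+f')/2$. Then
\[
0=\Phi(h,h)\le\tfrac12\Phi(h,f)+\tfrac12\Phi(h,f')\le0 \enspace ,
\]
so the convexity inequality is tight for each term. The second term gives $S_f(\infty)=S_{f'}(\infty)$, so the payoffs agree.

If $n\ge3$, then $a\mapsto a^{n-1}$ is strictly convex, and the first term gives $S_f=S_{f'}$ almost everywhere with respect to $dF_h$. If $h$ has mass at $t$, the two functions therefore agree on $[t-1,t]$. If it has none, both are constant there. By induction on $t$ we get $f=f'$.

It remains to show that in the one-shot race the payoff $u$ determines the strategy $x$. Write $S=S_f$. Playing time $t$ earns $p_tw(t)$, where
\begin{equation}\label{eq:w}
w(t)=\int_0^1\big(aS(t-1)+(1-a)S(t)\big)^{n-1}\,da \enspace .
\end{equation}
If $x(t)=0$, then $S(t)=S(t-1)$ and $p_tS(t-1)^{n-1}\le u$. If $x(t)>0$, then $p_tS(t-1)^{n-1}>p_tw(t)=u$. Thus $u$ and $S(t-1)$ tell us which case occurs. In the second case the equation $p_tw(t)=u$ determines $S(t)$, because $w(t)$ is strictly increasing in $S(t)$. Starting from $S(0)=1$, we recover every $x(t)=(S(t-1)-S(t))/p_t$.
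\end{proof}
The existence argument works for any rule that treats the players symmetrically, so Theorem~\ref{thm:lower} is not vacuous when $\delta>0$.

With restarts, the condition $n\ge3$ is needed. Take $n=K=2$, $p_1=1-q$ and $p_2=1$, where $q>0$ and $q^2+q=1$. Against $(2,2,\ldots)$, the best schedules earn $\frac12=(1-q)(1+\frac q2)$. Against $(1,1,\ldots)$ every schedule earns $\frac12$, since a run of length $2$, once reached, earns $q\cdot\frac{1+q}2=\frac12$. So both schedules form symmetric equilibria.

\subsection{A convex program}
The race with deadline $H$ can have exponentially many pure strategies. We describe mixed strategies by flows instead, in the spirit of the compact formulations of two-player games in \cite{KMS96,IKLMPT11}. There is a variable $z_{st}\ge0$ for each pair $0\le s<t\le H$ with $t-s\le K$, and there are variables $V_0,\ldots,V_{H-1}$. Put $V_H=0$ and $S(t)=1-\sum_{r<s\le t}z_{rs}p_{s-r}$, and define $w(t)$ by \eqref{eq:w}. The program is
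\begin{equation}\label{eq:program}
\begin{aligned}
&\text{minimize}&&V_0+S(H)^n/n\\
&\text{subject to}&&\textstyle\sum_tz_{0t}=1,\\
&&&\textstyle\sum_tz_{st}=\sum_rz_{rs}(1-p_{s-r})&&\text{for }0<s<H,\\
&&&V_s\ge p_{t-s}w(t)+(1-p_{t-s})V_t&&\text{for each pair }(s,t).
\end{aligned}
\end{equation}
The \emph{strategy of $z$} is the following. At time $s=0$, or after a failure at time $s$, choose the next measurement time $t$ with probability proportional to $z_{st}$ (arbitrarily if these all vanish).

\begin{lemma}\label{lem:program}
The program \eqref{eq:program} is convex. The strategy of any optimal solution forms a symmetric Nash equilibrium of the race with deadline $H$.
\end{lemma}
\begin{proof}
Given a mixed strategy, let $z_{st}$ be the probability that it has not succeeded by time $s$ and makes a run from $s$ to $t$. This satisfies the equality constraints, and $S(t)=\Pr[T>t]$. Conversely, if $z\ge0$ satisfies the equality constraints, then by induction on $s$ the strategy of $z$ has exactly these probabilities. In particular $S(t)$ is affine and nonnegative on this polytope, so $w(t)$ and $S(H)^n$ are convex there.

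Fix $z$, with law $f$. By backward induction, the least feasible $V_0$ is $\max_gU(g,f)$. The objective is then $1/n+\max_g\Phi(g,f)$. This is at least $1/n$, with equality exactly at symmetric equilibria, and one exists by Theorem~\ref{thm:unique}.
\end{proof}

For Bitcoin parameters this program is still too large, but it can be solved on a coarse grid of times.

\begin{theorem}\label{thm:small}
Let $0<\epsilon<1$. There is an explicit instance of \eqref{eq:program}, with $O(\epsilon^{-4}\log^4(n/\epsilon))$ variables and constraints, whose optimal solutions give symmetric $\epsilon/n$-approximate Nash equilibria of the standard Grover race with restarts.
\end{theorem}
\begin{proof}
Take $m$ from Claim~\ref{clm:grover} and set
\[
k=\left\lceil7\ln\frac{2n}\epsilon\right\rceil,\quad\eta=\frac{\epsilon^2\tau}{400k},\quad D=\max\{1,\lfloor\eta\rfloor\},\quad m'=D\left\lfloor\frac mD\right\rfloor,\quad H=km' \enspace .
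\]
Rounding an integer down to a multiple of $D$ changes it by at most $\eta$. Since $\lambda\sqrt n\le3/\tau$, we have $\sqrt{np_{m'}}\ge\sqrt{3/2}-3/400\ge\sqrt{4/3}$. In particular $m'>0$.

The \emph{coarse race} has probabilities $p_D,p_{2D},\ldots,p_{D\lfloor K/D\rfloor}$ and deadline $H/D$. As $D\ge\eta/2$ and $H\le\frac32k\tau$, we have $H/D=O(k^2/\epsilon^2)$, so its program has the stated size. Take the strategy of an optimal solution, let each coarse step last $D$ steps, and continue with runs of length $1$ after time $H$. If all players do this, each earns $1/n$.

Now let one player deviate to a schedule $(d_1,d_2,\ldots)$. Lemma~\ref{lem:tail} for the coarse race gives $S(H)^n\le(3/4)^k$, where time is measured in the original steps. Her runs ending after $H$ thus earn at most $S(H)^{n-1}\le(3/4)^{k/2}\le\epsilon/(2n)$ in total.

Her other runs earn $A=\sum_{j:t_j\le H}w(t_j)\rho_jp_{d_j}$. Shorten each of them to a multiple of $D$, removing $r_j\le\min\{\eta,d_j\}$ steps, and pad with runs of length $D$ up to time $H$. The result is a schedule of the coarse race, so it earns at most $1/n$. No run ends later than before, and $w$ is nonincreasing, so $\sum_{j:t_j\le H}w(t_j)\rho_jp_{d_j-r_j}\le1/n$. Also $\sum_jr_j^2\le\eta H$. By \eqref{eq:shorten} and the triangle inequality,
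\[
\sqrt A\le\frac1{\sqrt n}+\lambda\sqrt{\eta H}\le\frac{1+\epsilon/5}{\sqrt n} \enspace .
\]
Hence $A\le(1+\epsilon/2)/n$, and the deviation earns at most $(1+\epsilon)/n$.
\end{proof}

\section{Nash equilibria of one-shot races}
\subsection{Basic properties}
Fix a Nash equilibrium $(x_1,\ldots,x_n)$ of the one-shot race, under the standard or the stingy rule, with payoffs $u_1,\ldots,u_n$. We say that player $i$ \emph{uses} time $t$ if $x_i(t)>0$. Let $S_i(t)=\Pr[T_i>t]$, $F_i=1-S_i$ and $Q_i=\prod_{k\ne i}S_k$. A tied player receives between $0$ and $1/2$, so
\begin{align}
p_tQ_i(t)&\le u_i&&\text{for }0\le t\le K,\label{eq:dev}\\
u_i&\le\tfrac12p_t\big(Q_i(t-1)+Q_i(t)\big)\le p_tQ_i(t-1)&&\text{if $i$ uses $t$.}\label{eq:use}
\end{align}
Since $x_i(s)=(F_i(s)-F_i(s-1))/p_s$, summation by parts gives
\begin{equation}\label{eq:mass}
\sum_{s=1}^tx_i(s)=\frac{F_i(t)}{p_t}+\sum_{s=1}^{t-1}F_i(s)\left(\frac1{p_s}-\frac1{p_{s+1}}\right) \enspace .
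\end{equation}

\begin{claim}\label{clm:close}
$|u_i-u_k|\le\Delta$ for all $i,k$.
\end{claim}
\begin{proof}
Let $t$ be the first time that $i$ uses. Then $S_i(t-1)=1$, so $Q_k(t-1)\ge Q_i(t-1)$. By \eqref{eq:dev} and \eqref{eq:use}, $u_k\ge(p_t-\Delta)Q_i(t-1)\ge u_i-\Delta$.
\end{proof}

Let $L$ be the last time used by any player, and let $j$ be a player who uses it. The next lemma shows that the players succeed at nearly the same pace.

\begin{lemma}\label{lem:pace}
Suppose that $b>\Delta$ and $u_i\ge b+\Delta$ for all $i$, and put $\gamma=\Delta/b$. Then for all players $i,k$:
\begin{enumerate}
\item if $i$ uses $t$, then $p_{t-1}\ge b$ and $Q_i(t)\ge(1-\gamma)u_i/p_t$;
\item if $i$ uses a time later than $s$, then $S_i(s)\le S_k(s)+2\gamma$;
\item $S_k(L)\le S_j(L)+2\gamma(1/b-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $i$ uses $t$, then $p_t\ge u_i$ by \eqref{eq:use}. Hence $p_{t-1}\ge b$ and $p_t/p_{t-1}\le1+\gamma$. Now \eqref{eq:dev} and \eqref{eq:use} give $Q_i(t)\ge2u_i/p_t-u_i/p_{t-1}\ge(1-\gamma)u_i/p_t$, proving item~1.

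For item~2, let $t$ be the first time after $s$ that $i$ uses. Since $S_iQ_i=S_kQ_k$,
\[
S_i(t-1)\frac{u_i}{p_t}\le S_i(t-1)Q_i(t-1)=S_k(t-1)Q_k(t-1)\le S_k(t-1)\frac{u_k}{p_{t-1}} \enspace .
\]
By Claim~\ref{clm:close} we have $u_k/u_i\le1+\gamma$. As $S_i(t-1)=S_i(s)$, it follows that $S_k(s)\ge S_k(t-1)\ge(1+\gamma)^{-2}S_i(s)\ge S_i(s)-2\gamma$.

For item~3, the left side of \eqref{eq:mass} at $t=L$ equals $1$ for both $j$ and $k$. Subtracting,
\[
\frac{S_k(L)-S_j(L)}{p_L}=\sum_{s=1}^{L-1}\big(S_j(s)-S_k(s)\big)\left(\frac1{p_s}-\frac1{p_{s+1}}\right)\le2\gamma\left(\frac1b-\frac1{p_L}\right) \enspace .
\]
Here the terms with $p_s<b$ vanish by item~1, and the others are bounded by item~2. Multiplying by $p_L\le1$ finishes the proof.
\end{proof}

\subsection{Payoff}
As in \cite{LRS19,AH19}, we find the payoff by adding up the probabilities of the outcomes of the race. Lemma~\ref{lem:pace} lets us do this without symmetry.

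\begin{theorem}\label{thm:payoff}
In every Nash equilibrium of the standard or stingy one-shot race, the average payoff $\bar u$ satisfies $v_n-\Delta\le\bar u\le v_n+3\Delta$, and $|u_i-v_n|\le4\Delta$ for all $i$.
\end{theorem}
\begin{proof}
By Claim~\ref{clm:close} it suffices to bound $\bar u$. Write $v=v_n$, and let $\nu=\prod_iS_i(K)$ be the probability that nobody succeeds. A tie has probability at most $n\Delta$ by Theorem~\ref{thm:upper}, so
\begin{equation}\label{eq:account}
1-n\Delta\le n\bar u+\nu\le1 \enspace .
\end{equation}
By \eqref{eq:dev} and $p_K\ge1-\Delta$, we have $Q_i(K)\le u_i+\Delta$. The AM--GM inequality gives $\nu^{n-1}=\prod_iQ_i(K)\le(\bar u+\Delta)^n$. Therefore $n(\bar u+\Delta)+(\bar u+\Delta)^{n/(n-1)}\ge1$, and \eqref{eq:v} yields $\bar u+\Delta\ge v$.

For the upper bound, suppose that $\bar u>v+3\Delta$. Since $\bar u\le1/n$ and $v>1/(n+1)$, we have $\gamma:=\Delta/v<1/(3n)$. Every $u_i$ is at least $v+2\Delta$, so Lemma~\ref{lem:pace} applies with $b=v$. Item~1 gives $Q_j(L)\ge(1-\gamma)(1+2\gamma)v\ge v$. Hence some player $k\ne j$ has $S_k(L)\ge v^{1/(n-1)}$. By item~3,
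\[
\nu=Q_j(L)S_j(L)\ge vS_j(L)\ge v^{n/(n-1)}-2\Delta\frac{1-v}v\ge v^{n/(n-1)}-2n\Delta \enspace .
\]
Thus $n\bar u+\nu\ge1+n\Delta$, contradicting \eqref{eq:account}.
\end{proof}

\begin{corollary}
In an $\ell$-dense standard one-shot race, no player in any Nash equilibrium earns more than $5\ell/K$ above the payoff obtained when all play the LRS strategy.
\end{corollary}
\begin{proof}
The LRS strategy forms a symmetric equilibrium of the stingy race, so it earns at least $v_n-\Delta$ there. It earns at least as much under the standard rule.
\end{proof}
The error in Theorem~\ref{thm:payoff} cannot be $o(\Delta)$ in general. It is shown in \cite{LRS19} that for $n=2$ the symmetric stingy payoff is at most $1/(1+(1+p_K^{-2})^{1/2})$. This is $v_2-\Omega(\Delta)$ when $p_K=1-\Delta$.

\subsection{Strategies}
\begin{theorem}\label{thm:shape}
Let $x^*$ be the LRS strategy. In every Nash equilibrium of the standard or stingy one-shot race, for every player $k$ and every $t\in[K]$,
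\[
S_k(t)=\min\left\{1,\frac{v_n}{p_t}\right\}^{1/(n-1)}+O(n^2\Delta)\qquad\text{and}\qquad\sum_{s\le t}x_k(s)=\sum_{s\le t}x^*(s)+O(n^3\Delta) \enspace .
\]
\end{theorem}
\begin{proof}
We may assume $\Delta\le v_n/10$, as otherwise both statements are trivial. By Theorem~\ref{thm:payoff}, Lemma~\ref{lem:pace} applies with $b=v_n/2$ and $\gamma=O(n\Delta)$.

We first show that $S_k(t)=S_j(t)+O(n^2\Delta)$. It is enough to consider $k\ne j$ and $t\le L$. If $k$ uses a time after $t$, then $S_k(t)\le S_j(t)+2\gamma$ by item~2. Otherwise $S_k(t)=S_k(L)\le S_j(t)+2\gamma/b$ by item~3. In the other direction, item~2 gives $S_k(t)\ge S_j(t)-2\gamma$ for $t<L$. For $t=L$, item~1 and \eqref{eq:dev} give
\[
\frac{S_k(L)}{S_k(L-1)}\ge\frac{Q_j(L)}{Q_j(L-1)}\ge\frac{1-\gamma}{1+\gamma}\ge1-2\gamma \enspace ,
\]
so $S_k(L)\ge S_j(L)-4\gamma$. Taking geometric means, $S_k(t)=Q_i(t)^{1/(n-1)}+O(n^2\Delta)$ for all $i,k$.

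Next, for each $t$ some player $i$ satisfies
\[
(1-\gamma)\min\{1,u_i/p_t\}\le Q_i(t)\le\min\{1,u_i/p_t\} \enspace .
\]
The upper bound is \eqref{eq:dev}. If no time up to $t$ is used, then $Q_i(t)=1$. Otherwise let $t'\le t$ be the last such time, and let $i$ use it. Then $Q_i(t)=Q_i(t')$, and item~1 gives the lower bound. As $u_i=(1+O(n\Delta))v_n$, the first statement follows.

The first statement also applies to $x^*$. In \eqref{eq:mass}, for both strategies, the terms with $p_s<b$ vanish. The coefficients of the remaining terms sum to at most $1/b=O(n)$. This gives the second statement.
\end{proof}

\section{Nash equilibria of races with restarts}
With restarts we have no formula for the equilibrium. We can still compare an arbitrary Nash equilibrium with the symmetric one, using a robust version of the convexity argument in Theorem~\ref{thm:unique}.

\begin{theorem}\label{thm:many}
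Consider the standard Grover race with restarts and $n\ge3$. Let $W_*$ be the winning time in a symmetric Nash equilibrium. In every Nash equilibrium, each player has payoff $1/n+O(1/n^2)$, and
\[
\sup_t\big|\Pr[W>t]-\Pr[W_*>t]\big|=O(n^{-1/3}) \enspace .
\]
\end{theorem}
\begin{proof}
Let $S_i$ and $S_*$ be the interpolated survival functions from Section~\ref{sec:symmetric} for player $i$ and for the symmetric equilibrium. Define $F_i$, $F_*$, $Q_i$ and $u_i$ as before. Someone succeeds almost surely, so $\sum_iu_i=1$. Let $W'$ be the first success time of $n-1$ players who use the symmetric strategy. With $m$ from Claim~\ref{clm:grover}, Lemma~\ref{lem:tail} gives $\Pr[W>km]\le(2/3)^k$ and $\Pr[W'>km]\le(2/3)^{k/2}$. As $\lambda m=O(n^{-1/2})$,
\begin{equation}\label{eq:moment}
\lambda^4\E[W^4]=O(n^{-2})\qquad\text{and}\qquad\lambda^4\E[W'^4]=O(n^{-2}) \enspace .
\end{equation}

We begin with the payoffs. Player $i$ can copy the strategy of player $k$, and $Q_i\ge S_iQ_i=S_kQ_k$. Hence
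\[
u_k-u_i\le\int F_kQ_k\,dF_k\le\E[F_k(M_k)^2] \enspace .
\]
For the last step, the integral is the probability that two independent copies of player $k$ succeed, in a specified order, before all the other players. Let $t_0$ be the least positive integer with $\lambda^2t_0^2>1/2$, and let $M=\min\{M_k,t_0\}$. By \eqref{eq:speed} we have $F_k(M_k)\le2\lambda^2M^2$, and $S_k(t)\ge1/2$ for integers $t<t_0$. The latter gives $\Pr[M>t]\le2\Pr[W>t]$ for all integers $t$. Thus $u_k-u_i\le8\lambda^4\E[W^4]=O(n^{-2})$, proving the first statement.

For the second, let $\bar S$ and $\Gamma$ be the arithmetic and geometric means of $S_1,\ldots,S_n$. Let $\mu$ be the probability measure $nS_*^{n-1}dF_*$, and let $a=\Gamma/S_*$, which is defined $\mu$-almost everywhere. No player gains by switching to the symmetric strategy, so by the AM--GM inequality
\begin{equation}\label{eq:high}
1\ge\sum_i\int Q_i\,dF_*\ge n\int\Gamma^{n-1}\,dF_*=\int a^{n-1}\,d\mu \enspace .
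\end{equation}
Conversely, against the symmetric equilibrium the strategy of player $i$ earns $1-\frac{n-1}n\int(S_i/S_*)\,d\mu$, and this is at most $1/n$. Averaging over $i$ gives $\int(\bar S/S_*)\,d\mu\ge1$.

To pass from $\bar S$ to $\Gamma$, note that every $F_i(x)$ is at most $\beta=\lambda^2\lceil x\rceil^2$. If $\beta\le1/2$, then $\ln(1-F_i)\ge-F_i-\beta^2$, so $\Gamma\ge1+\ln\Gamma\ge\bar S-\beta^2$. If $\beta>1/2$, then $\bar S-\Gamma\le1\le4\beta^2$. In either case $\bar S-\Gamma\le4\beta^2$, and so
\begin{equation}\label{eq:low}
\int a\,d\mu\ge1-4\lambda^4\int\lceil x\rceil^4\,nS_*^{n-2}\,dF_*=1-\frac{4n}{n-1}\lambda^4\E[W'^4]\ge1-O(n^{-2}) \enspace .
\end{equation}
Since $n\ge3$, Bernoulli's inequality gives $(a^{(n-1)/2}-1)^2\le a^{n-1}-1-(n-1)(a-1)$. By \eqref{eq:high} and \eqref{eq:low}, the integral of the left side is $O(1/n)$.

Let $G=\Gamma^n$ and $G_*=S_*^n$. At an integer $t$ these equal $\Pr[W>t]$ and $\Pr[W_*>t]$. The map $z\mapsto z^{2n/(n-1)}$ is $3$-Lipschitz on $[0,1]$, so $|G-G_*|\le3|a^{(n-1)/2}-1|$ and
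\[
\int(G-G_*)^2\,d\mu=O(1/n) \enspace .
\]
Both functions are continuous and nonincreasing, $G_*$ goes from $1$ to $0$, and $d\mu=-dG_*$. Suppose $G(x_0)=G_*(x_0)+\kappa$ with $\kappa>0$. On the set of $x\le x_0$ with $G_*(x)\le G(x_0)$ we have $G(x)-G_*(x)\ge G(x_0)-G_*(x)\ge0$. The integral is therefore at least $\int_0^\kappa z^2\,dz=\kappa^3/3$. If $G(x_0)=G_*(x_0)-\kappa$, the same argument applies to $x\ge x_0$. Hence $\kappa=O(n^{-1/3})$.
\end{proof}

\section{Conclusion}
Our answer to Question~\ref{q:collision} is tight up to a constant factor for the Grover race. Parts of Question~\ref{q:exact} remain open, as does the extension to a full model of mining.
\begin{itemize}
\item Is there a closed form for the symmetric equilibrium of the Grover race with restarts, at least in the limit of many players? We obtain approximate equilibria only as solutions of a convex program.
\item What are the best error terms in Theorems~\ref{thm:shape} and~\ref{thm:many}? We do not know if they are tight, and we have no exact classification of the asymmetric equilibria.
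\item Does the collision bound persist over a sequence of races in which miners can withhold blocks? The other half of Sattath's problem, on miners who measure as soon as they hear of a rival's block, also lies outside our model.
\end{itemize}

\end{document}
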